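# SIGNAL RECOVERY FROM REUSED RANDOM MEASUREMENTS: THE EXACT COST OF FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** One hidden random matrix measures $Q$ signals in $\mathbb R^d$, and each signal may depend on the reconstructions of its predecessors. With probability $0.9$, every reconstruction error must be within a fixed factor $A>1$ of the best $m$-term error in the Euclidean norm. This article shows that, for $m\le d^{0.99}$, the required number of noiseless measurements has exact order $\min\{d,\ m\ln d+\sqrt{mQ}\}$. No logarithm multiplies the term that depends on $Q$. The upper bound uses Gaussian measurements and a randomized polynomial-time decoder with memory. The lower bound holds for every matrix and every decoder. A second result treats arbitrary closed signal models. If the normalized differences of the model have Gaussian width $w$, then $\mathrm O(w^2+Q)$ measurements and a deterministic decoder attain the factor $6$, up to an extra error of one percent of the signal norm.

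## 1. INTRODUCTION

Let $s$ be a signal in $\mathbb R^d$, and let $\sigma(s)$ be its Euclidean distance from the set of $m$-sparse vectors. Given $N$ linear measurements of $s$, we seek an estimate $\hat s$ with

$$\|s-\hat s\|\le A\,\sigma(s). \tag{1.1}$$

If the signal is independent of the measurements, $\mathrm O(m\ln(ed/m))$ Gaussian measurements achieve (1.1) with high probability for a constant $A$. If one matrix must serve every signal, then $N$ must be proportional to $d$. Both facts are proved in [CDD09].

In their study of Orthogonal Matching Pursuit (OMP), Tropp and Gilbert [TG07] argue that guarantees of the first kind may be adequate in practice. They propose to spread the cost of one random matrix over many signals, and they ask for guarantees when the signals are not exactly sparse. A union bound justifies this reuse when the signals are fixed in advance. It fails when later signals respond to earlier reconstructions, because the error in a reconstruction carries information about the matrix. Two questions arise:

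1. How many measurements does it take to serve $Q$ signals in the presence of feedback?
2. Which algorithm attains that number?

A *scheme* consists of a random matrix with $N$ rows, drawn once, and a decoder. The decoder knows the matrix, may use randomness, and may remember earlier rounds. In round $t$ an *adversary* chooses $s_t$, the decoder receives its measurements, and the adversary receives $\hat s_t$. The adversary has unlimited computing power, but it sees neither the matrix nor the decoder's random choices. All arithmetic is exact.

**Theorem 1 (Recovery under Feedback).** *Fix $\varepsilon,\delta\in(0,1)$. There is a constant $\mathrm K=\mathrm K(\varepsilon,\delta)$ with the following property. For $d\ge3$, $1\le m\le d$ and $Q\ge1$, some scheme with at most*

$$\mathrm K\big(m\ln d+\sqrt{mQ}\big)$$

*rows returns $m$-sparse estimates that satisfy (1.1) with $A=1+\varepsilon$ in all $Q$ rounds, with probability at least $1-\delta$ against every adversary. The decoder runs in polynomial time. The matrix is Gaussian, or the identity when the displayed number exceeds $d$.*

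**Theorem 2 (A Universal Attack).** *There is an absolute constant $\mathrm K$ with the following property. Let $A\ge1$, $N\ge m$ and $d\ge \mathrm KA^2N$. One adversary forces every scheme with $N$ rows to commit an error*

$$\|s_t-\hat s_t\|>A\sigma(s_t)+\|s_t\|/100$$

*within $\mathrm KA^4N^2/m$ rounds, with probability at least $0.9$.*

Let $N^\star$ be the least number of rows of a scheme that achieves (1.1) in all $Q$ rounds, with probability at least $0.9$ against every adversary.

**Corollary 3.** *Fix $A>1$. For $d\ge3$ and constants that depend only on $A$,*

$$\mathrm c\min\{d,\ m\ln(ed/m)+\sqrt{mQ}\}\le N^\star\le \mathrm K\min\{d,\ m\ln d+\sqrt{mQ}\}.$$

*The two sides have the same order if $m\le d^{0.99}$ or if $Q\ge m\ln^2d$.*

Thus, for $m\le d^{0.99}$, the first $m\ln^2d$ signals cost only a constant factor more than one signal does. The best published upper bound that we know, for the closely related heavy hitters problem, is $m\sqrt Q$ times logarithms [CLN+22]. OMP itself can be defeated in $\mathrm O(N/m)$ rounds (Proposition 12).

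The proof rests on a result that does not involve sparsity. For a symmetric subset $\mathcal A$ of the unit ball, put $\|x\|_{\mathcal A}=\sup_{a\in\mathcal A}\langle a,x\rangle$. Its Gaussian width is $w(\mathcal A)=\mathbb E\|g\|_{\mathcal A}$, where $g$ is standard Gaussian.

**Theorem 4 (Additive Cost for Every Model).** *Let $\eta,\delta\in(0,1)$ and $N\ge \mathrm K\eta^{-2}\big(w(\mathcal A)^2+Q+\ln(2/\delta)\big)$, where $\mathrm K$ is absolute. Algorithm 5 is deterministic, does not depend on $\mathcal A$, and uses $2N$ Gaussian measurements. Given the measurements of $z_1,\dots,z_Q$ in turn, it returns vectors $r_1,\dots,r_Q$. Even if each $z_t$ is chosen with knowledge of $r_1,\dots,r_{t-1}$, with probability at least $1-\delta$,*

$$\Big\|\sum_tc_t(r_t-z_t)\Big\|_{\mathcal A}\le\eta\,\Big\|\sum_tc_tz_t\Big\|\qquad\text{for all }c\in\mathbb R^Q.$$

Here the adversary sees the whole vector $r_t$, and no noise is added to protect it.

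## 2. ALGORITHMS FOR REUSED MEASUREMENTS

A *Gaussian matrix* is an $N\times d$ matrix with independent $\mathrm{NORMAL}(0,N^{-1})$ entries. Unmarked norms are Euclidean for vectors and spectral for matrices. We write $\Sigma_r$ for the set of $r$-sparse vectors and $\|x\|_{[r]}$ for the norm of the $r$ largest entries of $x$. The map $H_m$ keeps the $m$ largest entries.

The first algorithm uses one matrix to learn the geometry of its inputs and another to learn their directions.

**Algorithm 5 (Proxies).**

INPUT: Independent Gaussian matrices $B_1,B_2$, and the data $B_1z_t,\ B_2z_t$.

OUTPUT: A proxy $r_t\in\mathbb R^d$.

PROCEDURE:

1. If $B_1z_t$ is a linear combination of the earlier vectors $B_1z_u$, return the same combination of their proxies.
2. Otherwise, regard $z_t$ as a new column of the matrix $Z$ of retained inputs. Compute the thin QR factorizations $B_iZ=W_iT_i$, with positive diagonals.
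3. Return the last column of $B_2^{\mathsf T}W_2T_1$.

The main algorithm measures each signal with three independent Gaussian matrices $\Phi,B_1,B_2$. It passes a small random sample of its own errors to Algorithm 5.

Let $V$ be the span of the vectors passed so far, and let $R:V\to\mathbb R^d$ be the linear map that sends each of them to its proxy. Define

$$G=\Phi^{\mathsf T}\Phi,\qquad Px=\arg\min_{v\in V}\|\Phi(x-v)\|,\qquad L=G(I-P)+RP.$$

The decoder can compute $Lx$ from $\Phi x$. On $V$, the operator $L$ equals $R$, so inputs in those directions reveal nothing further about $\Phi$.

The letter $\xi$ denotes a fresh random variable with density $\nu(\xi)\propto(1-\xi^2)^8$ on $[-1,1]$. Put

$$\Theta(y)=y\,\mathbb 1\{|y|>2\},\qquad \psi(y)=\mathbb E\,\Theta(y+\xi).$$

The function $\psi$ is odd, continuously differentiable and Lipschitz. It vanishes on $[-1,1]$, and $\max\{0,y-2\}\le\psi(y)\le y$ for $y\ge0$. It acts on vectors entrywise. Set $\gamma=\varepsilon/216$. The sampling rate $p$ is fixed in Section 4.3.

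**Algorithm 6 (Recovery with Memory).**

INPUT: The data $\Phi s,\ B_1s,\ B_2s$ for the current signal.

OUTPUT: An $m$-sparse estimate $\hat s$.

PROCEDURE:

1. Minimize $\|x\|_1$ subject to $\Phi x=\Phi s$, and put $h=H_m(x)$. If $\Phi h=\Phi s$, return $h$ and end the round. Otherwise, let $\tau$ be the least number in $2^{\mathbb Z}$ that is at least $20\|\Phi(s-h)\|$.
2. Put $\theta=\gamma\tau/\sqrt m$. Starting from the current $h$, iterate to convergence:
$$u=h+L(s-h),\qquad h\leftarrow\theta\,\psi(u/\theta).$$
3. Put $\rho=\big(\|\Phi(s-h)\|+\sigma(h)\big)/\tau$. If $\rho+\xi/20<0.3$, halve $\tau$ and go to Step 2.
4. Put $o_j=\theta\,\Theta(u_j/\theta+\xi_j)$ for $j=1,\dots,d$. Return $\hat s=H_m(o)$.
5. With probability $p$, pass $s-o$ to Algorithm 5.

Step 2 is a form of iterative thresholding [BD09]. The choice of $\psi$ makes its fixed point the mean of $o$, which is the property that makes Step 5 effective.

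## 3. GAUSSIAN MATRICES UNDER FEEDBACK

### 3.1. Proof of Theorem 4

We use the Gaussian conditioning method of [Bol14, BM11]. By padding the sequence, we may assume that it contains exactly $k=\min\{Q,d\}$ independent vectors. Write $Z=UT$ for their QR factorization. Let $q_t$ be the columns of $U$, and let $w_t$ be the columns of $W_2$. Denote by $\Pi_t$ and $\Pi_t'$ the orthogonal projectors onto the spans of $q_1,\dots,q_t$ and $w_1,\dots,w_t$.

After $t$ independent inputs, reveal $B_1q_u$, $B_2q_u$ and $B_2^{\mathsf T}w_u$ for all $u\le t$. Reveal also all randomness other than $B_1,B_2$. These data determine the proxies so far, and hence $q_{t+1}$.

We claim that, given these data, $B_1(I-\Pi_t)$ and $(I-\Pi_t')B_2(I-\Pi_t)$ are independent Gaussian matrices on the indicated subspaces. This follows by induction. The next step exposes the column of each block in the direction $q_{t+1}$. The vector $w_{t+1}$ is the normalization of $(I-\Pi_t')B_2q_{t+1}$. The step then exposes the row of the remaining second block in the direction $w_{t+1}$. Each direction is known before its row or column is exposed, so the unexposed blocks stay Gaussian. In particular, Step 1 detects linear dependence correctly with probability one.

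Two consequences follow. First, $B_1U$ is an $N\times k$ Gaussian matrix, and $T_1=\Delta T$, where $\Delta$ is the triangular QR factor of $B_1U$. The entries of $\sqrt N\Delta$ above the diagonal are independent standard Gaussians, and its diagonal entries have laws $\chi_{N-t+1}$.

Second, $B_2^{\mathsf T}w_t$ is orthogonal to $q_1,\dots,q_{t-1}$. Its component along $q_t$ has law $\chi_{N-t+1}/\sqrt N$, and its component orthogonal to $q_1,\dots,q_t$ is a fresh Gaussian vector. Complete that last component with independent Gaussian coordinates along $q_1,\dots,q_t$. We obtain

$$B_2^{\mathsf T}W_2=UD+N^{-1/2}(\Xi-U\Gamma).$$

Here $D$ is diagonal with the stated $\chi$ entries. The $d\times k$ matrix $\Xi$ has independent standard Gaussian entries, and so does the upper triangle of the triangular matrix $\Gamma$.

Put $\beta=\sqrt{(k+\ln(2/\delta))/N}$. The usual Gaussian norm bounds, Chevet's inequality and Gaussian concentration [Ver18] give, with probability at least $1-\delta$,

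$$\|D-I\|,\ \|\Delta-I\|,\ N^{-1/2}\|\Gamma\|\le\mathrm C\beta,\qquad \sup_{\|y\|\le1}\|\Xi y\|_{\mathcal A}\le w(\mathcal A)+\mathrm C\beta\sqrt N.$$

Let $v=Zc$ and $y=Tc$, so that $\|y\|=\|v\|$. The matching combination of proxies is $B_2^{\mathsf T}W_2\Delta y$. It differs from $v$ by

$$U(D\Delta-I)y+N^{-1/2}(\Xi-U\Gamma)\Delta y.$$

The $\mathcal A$-seminorm of this vector is at most $\mathrm C(\beta+w(\mathcal A)/\sqrt N)\|v\|\le\eta\|v\|$. ∎

**Corollary 7 (Arbitrary Models).** *Let $\mathcal K\ne\{0\}$ be a closed set containing $0$, and let $\mathcal A$ consist of the normalized differences of its distinct points. For each integer $I\ge1$, a deterministic decoder with $\mathrm O(w(\mathcal A)^2+QI+\ln(2/\delta))$ Gaussian measurements achieves*

$$\|s_t-\hat s_t\|\le6\operatorname{dist}(s_t,\mathcal K)+2^{-I}\|s_t\|$$

*in all $Q$ rounds, with probability at least $1-\delta$ against every adversary. The decoder must be able to minimize distances in $\|\cdot\|_{\mathcal A}$ over $\mathcal K$.*

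*Proof.* Take $\eta=1/4$ and $h_0=0$. Submit $s-h_{i-1}$ to Algorithm 5, receive $r$, and let $h_i\in\mathcal K$ minimize $\|h-h_{i-1}-r\|_{\mathcal A}$. Let $s^*$ be a point of $\mathcal K$ nearest to $s$. Then

$$\|h_i-s^*\|=\|h_i-s^*\|_{\mathcal A}\le2\|h_{i-1}+r-s^*\|_{\mathcal A}\le2\|s-s^*\|+\tfrac12\|s-h_{i-1}\|.$$

Hence $\|s-h_i\|\le3\|s-s^*\|+\frac12\|s-h_{i-1}\|$. Return $h_I$. ∎

### 3.2. Noisy Observations

The next lemma bounds the effect of a noisy observation on a Gaussian matrix. It adapts the semigroup proof of the transport–information inequality to the spectral norm.

**Lemma 8.** *Let $\Phi$ be a Gaussian matrix. Let $\omega$ have conditional density $f(\omega\mid\Phi)$ with respect to a fixed $\sigma$-finite measure. Assume that $f$ is bounded and locally Lipschitz in $\Phi$ for each $\omega$, and put $S=\nabla_\Phi\ln f$. If $F(\Phi,\omega)\ge0$ is $1$-Lipschitz in $\Phi$ for the spectral norm, then*

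$$\mathbb E\,F(\Phi,\omega)\le\sup_{\omega_0}\mathbb E\,F(\Phi,\omega_0)+N^{-1}\,\mathbb E\|S\|.$$

*Proof.* We may assume that the right side is finite. Fix $\omega$, let $\mu$ be the law of $\Phi$, and put

$$F_t(\Phi)=\int F\big(e^{-t}\Phi+\sqrt{1-e^{-2t}}\,\Phi',\ \omega\big)\,d\mu(\Phi').$$

This Ornstein–Uhlenbeck flow runs from $F$ to $\int F\,d\mu$. Gaussian integration by parts gives

$$\int f\cdot\Big(F-\int F\,d\mu\Big)\,d\mu=\frac1N\int_0^\infty\!\!\int\langle\nabla f,\nabla F_t\rangle\,d\mu\,dt.$$

The function $F_t$ is $e^{-t}$-Lipschitz for the spectral norm, so $\nabla F_t$ has nuclear norm at most $e^{-t}$. The right side is therefore at most $N^{-1}\int\|\nabla f\|\,d\mu$. Integrate over $\omega$, noting that $\nabla f=0$ almost everywhere on $\{f=0\}$. ∎

### 3.3. A Martingale Bound without Logarithms

The matrix Freedman inequality would cost a logarithmic factor in the term $\sqrt{mQ}$. We avoid it with the variational method of [CG17, Zhi24].

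**Lemma 9.** *Let $\zeta_{tj}$, for $t\le Q$ and $j\le M$, be martingale differences in lexicographic order, with conditional sixth moments at most $1$. Let $a_{tj}$ and $b_t$ be vectors that are determined before $\zeta_{t1}$. Assume that*

$$\Big\|\sum_ja_{tj}a_{tj}^{\mathsf T}\Big\|\le1,\qquad\|b_t\|\le1,\qquad\mathbb E\Big\|\sum_tb_tb_t^{\mathsf T}\Big\|\le\Lambda,$$

*where $\Lambda\ge1$. Then $X=\sum_{t,j}\zeta_{tj}a_{tj}b_t^{\mathsf T}$ satisfies $\mathbb E\|X\|\le\mathrm C\sqrt{Q+M\Lambda}$.*

*Proof.* Put $T=Q+M\Lambda$. Suppose first that $|\zeta_{tj}|\le\mu$ and that the conditional variances $v_{tj}$ are at most $\kappa^2\le\mu^2$. Put $y_{tj}=\zeta_{tj}^2+v_{tj}$. The inequality $e^{x-x^2/6}\le1+x+x^2/3$ from [Del09] shows that, for fixed vectors $x,z$,

$$\mathbb E\exp\Big(\lambda x^{\mathsf T}Xz-\frac{\lambda^2}2\sum_{t,j}y_{tj}\langle a_{tj},x\rangle^2\langle b_t,z\rangle^2\Big)\le1.$$

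Average over independent $x,z\sim\mathrm{NORMAL}(0,I/\beta)$. Shifting both Gaussian laws by unit vectors costs relative entropy $\beta$. The Donsker–Varadhan inequality, followed by Jensen's inequality, yields

$$\lambda\,\mathbb E\|X\|\le\beta+\frac{\lambda^2}2\,\mathbb E\sup_{\|x\|=\|z\|=1}\sum_{t,j}y_{tj}\big(\langle a_{tj},x\rangle^2+\beta^{-1}\big)\big(\langle b_t,z\rangle^2+\beta^{-1}\big).$$

Expand the product into four terms. The term without $\beta$ contributes at most $2\mu^2\Lambda$. The term with $\beta^{-2}$ contributes at most $2\kappa^2MQ/\beta^2$.

For the other two terms, write $y_{tj}=2v_{tj}+(\zeta_{tj}^2-v_{tj})$ and bound the centered part in Frobenius norm:

$$\mathbb E\Big\|\sum y_{tj}a_{tj}a_{tj}^{\mathsf T}\Big\|\le2\kappa^2Q+\mu\kappa\sqrt{MQ},\qquad\mathbb E\Big\|\sum y_{tj}b_tb_t^{\mathsf T}\Big\|\le2\kappa^2M\Lambda+\mu\kappa\sqrt{MQ}.$$

With $\beta=M\kappa/\mu$, the four terms total at most $5\mu\kappa T/\beta$. Optimizing $\lambda$ gives $\mathbb E\|X\|\le4\sqrt{\mu\kappa T}$.

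In general, split each $\zeta_{tj}$ over the ranges $|\zeta|\le1$ and $2^{\ell-1}<|\zeta|\le2^\ell$ for $\ell\ge1$, and center each piece conditionally. The first piece has $\mu=2$ and $\kappa=1$. Piece $\ell$ has $\mu=2^{\ell+1}$ and $\kappa=2^{2-2\ell}$. The numbers $\sqrt{\mu\kappa}$ are summable. ∎

## 4. SIGNAL RECOVERY UNDER FEEDBACK

### 4.1. Comparison with Prior Work

Gilbert and coauthors raised the problem of reusing a measurement matrix in [GHR+12, GHS+12]. Their positive results restrict the adversary or supply the decoder with side information. Hardt and Woodruff [HW13] proved that polynomially many rounds defeat any scheme with $o(d/A^2)$ rows whose decoder uses only the current data.

The idea of adding noise to protect the randomness of a sketch is developed in [HKM+20]. For heavy hitters, that method needs $m^{3/2}\sqrt Q$ rows up to logarithms, and [CLN+22] reduces this to $m\sqrt Q$.

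Attacks with about quadratically many rounds are known for CountSketch [CNSS23] and for norm estimation [ACS25, CS26]. The last of these papers handles arbitrary linear norm sketches and arbitrary responders. Theorem 2 concerns signal recovery, gains the factor $m$, and has no logarithmic loss.

### 4.2. Analysis of One Round

Put $M=\lceil6m/\gamma^2\rceil$ and $\eta=\min\{\gamma/20,\ 1/(10\|\psi'\|_\infty)\}$. For the current signal $s$, define $W=V+\operatorname{span}\{s\}$ and

$$F(\Phi)=\sup\big\{\,\big|\|\Phi x\|-1\big|\ :\ x\in W+\Sigma_{4M},\ \|x\|=1\big\}.$$

Call the round *admissible* if two conditions hold.

- (G1) Distortion: $F(\Phi)<\eta$.
- (G2) Proxies: $\|Rv-v\|_{[2M]}\le\eta\|v\|$ for every $v\in V$.

Let $x\in W+\Sigma_{2M}$. Under (G1), we have $\|(G-I)x\|_{[2M]}\le3\eta\|x\|$, and both $Px$ and $(I-P)x$ have norm at most $1.1\|x\|$. Since $L-I=(G-I)(I-P)+(R-I)P$, an admissible round satisfies

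$$\|(L-I)x\|_{[2M]}\le5\eta\|x\|\qquad\text{for }x\in W+\Sigma_{2M}. \tag{4.1}$$

**Lemma 10.** *Suppose that the round is admissible and $\tau\ge\sigma(s)>0$. Put $\mathcal H=\{h\in\Sigma_M:\|s-h\|\le2\tau\}$.*

*(a) The iteration in Step 2 maps $\mathcal H$ into itself and contracts distances by a factor $1/2$. For $h\in\mathcal H$, the set $J=\{j:|u_j|>\theta\}$ has at most $M$ elements, and $\|u-s\|_{[2M]}\le\gamma\tau/2$. The next iterate lies within $\sigma(s)+3\gamma\tau$ of $s$.*

*(b) Hold $s,V,R,\tau$ fixed. The fixed point is a continuously differentiable function of $\Phi$ on $\{F<\eta\}$. At the fixed point,*

$$\nabla_\Phi u_j=\tau\big(\Phi a_jb^{\mathsf T}+\Phi b\,a_j^{\mathsf T}\big)\quad(j\in J),\qquad b=(I-P)(s-h)/\tau. \tag{4.2}$$

*Here $\|b\|,\|\Phi b\|\le3$, and the matrix $\mathbf A$ with columns $a_j$ satisfies $\|\mathbf A\|,\|\Phi\mathbf A\|\le5$.*

*Proof.* (a) Write $u=s+e$ with $e=(L-I)(s-h)$. By (4.1), $\|e\|_{[2M]}\le10\eta\tau\le\gamma\tau/2$. Hence at most $m$ entries of $e$ exceed $\theta/2$ in magnitude. Let $T$ index the $m$ largest entries of $s$. At most $4\tau^2/\theta^2$ other entries of $s$ exceed $\theta/2$. Thus $|J|\le2m+4m/\gamma^2\le M$.

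The next iterate has entries $\kappa_ju_j$, where $\kappa_j\in[0,1]$ and $\kappa_j=0$ outside $J$. Each entry is within $2\theta$ of $u_j$. Outside $T$, its error is $(1-\kappa_j)s_j-\kappa_je_j$. Its distance from $s$ is therefore at most

$$\sigma(s)+2\theta\sqrt m+\|e\|_{[2M]}\le\sigma(s)+3\gamma\tau\le2\tau.$$

The images of two points of $\mathcal H$ differ in at most $2M$ entries. So (4.1) bounds the contraction factor by $5\eta\|\psi'\|_\infty\le1/2$.

(b) The uniform contraction makes the fixed point continuous in $\Phi$. Let $D=\operatorname{diag}\psi'(u/\theta)$, which is supported on $J$. The matrix $H=I-(I-L)_{JJ}D_{JJ}$ has $\|H^{-1}\|\le2$. The implicit function theorem applies, and it gives

$$du_J=H^{-1}\big[(dL)(s-h)\big]_J.$$

Let $U$ be an orthonormal basis of $V$, so that $P=U(U^{\mathsf T}GU)^{-1}U^{\mathsf T}G$. Differentiating $L=G-(G-R)P$, we find

$$(dL)(s-h)=\tau\big[I-(G-R)U(U^{\mathsf T}GU)^{-1}U^{\mathsf T}\big](dG)\,b.$$

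By (G1) and (G2), the rows of the bracket indexed by $J$ form a matrix of norm at most $2$. These rows lie in $V+\operatorname{span}\{e_j:j\in J\}$, where $e_j$ now denotes a coordinate vector. Hence $du_J=\tau\mathbf A^{\mathsf T}(dG)b$ with $\|\mathbf A\|\le4$, and (G1) gives the other norm bounds. Substituting $dG=d\Phi^{\mathsf T}\Phi+\Phi^{\mathsf T}d\Phi$ yields (4.2). ∎

**Lemma 11.** *In an admissible round, an $m$-sparse signal is returned exactly in Step 1. For any other signal, the test in Step 3 always halves $\tau$ when $\tau>18\sigma(s)$, and every scale visited is at least $\sigma(s)$. The output satisfies $\|s-\hat s\|\le(1+\varepsilon)\sigma(s)$.*

*Proof.* By [Can08], a restricted isometry constant of order $2m$ below $\sqrt2-1$ implies that the $\ell_1$ minimizer satisfies

$$\|x-s\|\le\mathrm Cm^{-1/2}\|s-H_m(s)\|_1\le\mathrm C\sqrt d\,\sigma(s). \tag{4.3}$$

This proves the first claim. For any other signal, (G1) gives $\|\Phi(s-h)\|\ge0.9\|s-h\|\ge0.9\sigma(s)$ in Step 1. So the first scale is at least $18\sigma(s)$, and the initial $h$ belongs to $\mathcal H$.

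The function $\sigma$ is $1$-Lipschitz. At each scale $\tau\ge\sigma(s)$, Lemma 10 therefore gives

$$0.9\,\sigma(s)/\tau\le\rho\le3.1\,\sigma(s)/\tau+7\gamma.$$

If $\tau>18\sigma(s)$, then $\rho<0.25$, and $\tau$ is halved. Whenever $\tau$ is halved, we have $\rho<0.35$, so $\tau>2\sigma(s)$. The current $h$ then lies in the set $\mathcal H$ for the next scale.

Finally, all vectors $s,o$ satisfy

$$\|s-H_m(o)\|\le\sigma(s)+3\|o-s\|_{[m]}. \tag{4.4}$$

Indeed, let $T$ and $T'$ index the $m$ largest entries of $s$ and $o$. Then $\|s_{T\setminus T'}\|\le\|s_{T'\setminus T}\|+2\|o-s\|_{[m]}$, and the error on $T'$ is at most $\|o-s\|_{[m]}$.

In Step 4, $|o_j-u_j|\le3\theta$. Hence $\|o-s\|_{[m]}\le4\gamma\tau\le72\gamma\sigma(s)$, and (4.4) completes the proof. ∎

### 4.3. Proof of Theorem 1

Give each of the three matrices $N=\lceil \mathrm K_0(m\ln d+\sqrt{mQ})\rceil$ rows. We may assume that $N\le d$. Put

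$$k=\lfloor \mathrm c_0N\rfloor,\qquad p=\min\{1,\ \delta k/(4Q)\}.$$

We will choose $\mathrm c_0$ small and then $\mathrm K_0$ large. In this proof, $\mathrm C$ may depend on $\varepsilon$ and $\delta$, but not on $\mathrm c_0$ or $\mathrm K_0$.

**A stopped experiment.** Introduce a referee who inspects each round after the adversary has chosen the signal. The referee halts the experiment if more than $k$ vectors have been passed to Algorithm 5, or if (G2) fails. Otherwise, the referee allows the round precisely when

$$F(\Phi)+\eta\xi/8<3\eta/8. \tag{4.5}$$

An allowed round has $F<\eta/2$, so it is admissible. A round rejected by (4.5) has $F\ge\eta/4$. By Lemma 11, it suffices to bound the probability of a halt.

The first kind of halt has probability at most $pQ/k\le\delta/4$. For the second kind, apply Theorem 4 to at most $k+1$ inputs, treating $\Phi$ and the decoder's noise as the adversary's randomness. Take $\mathcal A$ to be the unit vectors in $\Sigma_{2M}$, for which $w(\mathcal A)^2\le\mathrm Cm\ln d$. This kind of halt also has probability at most $\delta/4$.

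It remains to treat (4.5). Condition on $B_1,B_2$ and the adversary's random choices. Let $\omega$ record the following items:

- the referee's decisions;
- the outcomes of Step 3 at scales $\tau\le18\sigma(s_t)$;
- the vectors $o/\theta$;
- the coins of Step 5.

By Lemma 11, at most five tests from Step 3 are recorded in each round. The unrecorded tests have fixed outcomes. The fixed points do not depend on their initialization. Thus $\omega$ determines all the signals, the final scales, the spaces $V$ and the maps $R$.

Use counting measure for discrete entries of $\omega$, and Lebesgue measure plus an atom at zero for entries of $o/\theta$. The density $f(\omega\mid\Phi)$ is a finite product of bounded factors. The decoder's factors in a given round are locally Lipschitz on the open set $\{F<\eta\}$. They are multiplied by the probability of passing (4.5), which is Lipschitz and vanishes on $\{F\ge\eta/2\}$. Hence Lemma 8 applies.

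Take $F(\Phi,\omega)$ to be the distortion at the last test (4.5). For fixed $\omega$, it is a maximum over at most $d^{4M}$ subspaces, each of dimension at most $k+1+4M$. The standard singular value bounds for Gaussian matrices and Lemma 8 give

$$\mathbb P\{\text{halt by (4.5)}\}\le\frac4\eta\left(\mathrm C\sqrt{\frac{k+m\ln d}N}+\frac{\mathbb E\|S\|}N\right). \tag{4.6}$$

**The score.** The coins of Step 5 contribute nothing to $S$. Each other recorded scalar is a function of $y(\Phi)+\xi$ for some locally Lipschitz function $y$. It contributes $\zeta\nabla y$ to $S$, where $\zeta$ is the conditional mean of $-\nu'(\xi)/\nu(\xi)$ given the recorded value, the past and $\Phi$. Given $\Phi$, the variables $\zeta$ are martingale differences. Their conditional sixth moments are bounded, because $\int|\nu'/\nu|^6\nu<\infty$.

There are at most $6Q$ recorded tests. We have $\|\nabla F\|_{\mathrm F}\le1$, and Lemma 10(b) gives $\|\nabla\rho\|_{\mathrm F}\le\mathrm C$. By orthogonality of martingale differences, the tests contribute at most $\mathrm C\sqrt Q$ to $\mathbb E\|S\|$.

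In Step 4, coordinates outside $J$ have score zero. By (4.2), the other coordinates contribute

$$\frac{\sqrt m}\gamma\sum_t\sum_{j\in J_t}\zeta_{tj}\big(\Phi a_{tj}b_t^{\mathsf T}+\Phi b_ta_{tj}^{\mathsf T}\big). \tag{4.7}$$

We set $b_t=0$ in rounds that do not reach Step 4.

**No direction is used too often.** Write $\bar x=(x,\Phi x)$. We claim that

$$\mathbb E\Big\|\sum_t\bar b_t\bar b_t^{\mathsf T}\Big\|\le\frac{\mathrm C\ln d}p. \tag{4.8}$$

The argument is related to the uniform sampling method of [CLM+15]. Put $c_t=(I-P_t)(s_t-o_t)/\tau_t$, or $c_t=0$ if Step 4 is not reached. Let $\chi_t$ be the coin of Step 5.

The vector $o_t-h_t$ has at most $M$ nonzero entries, each of magnitude at most $5\theta_t$. So $\|\bar c_t\|\le\mathrm C$. Let $\mathbb E_t$ denote expectation given $\Phi$ and everything before Step 4 of round $t$. The fixed point equation says that $\mathbb E_to_t=h_t$, and hence $\mathbb E_tc_t=b_t$. Therefore $Y_t=\chi_t\bar c_t\bar c_t^{\mathsf T}$ satisfies

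$$\mathbb E_tY_t\succeq p\,\bar b_t\bar b_t^{\mathsf T}.$$

The vector $\Phi c_t$ is orthogonal to $\Phi V_t$, and $c_t\in V_{t+1}$ when $\chi_t=1$. Thus the sampled vectors $\Phi c_t$ are pairwise orthogonal. All sampled vectors $c_t$ lie in one subspace covered by (G1) in the last allowed round. It follows that $\|\sum_tY_t\|\le\mathrm C$ surely.

Rescale so that $\|Y_t\|\le1$. Then $\ln\mathbb E_te^{-Y_t}\preceq-(1-e^{-1})\mathbb E_tY_t$. The trace supermartingale that follows from Lieb's concavity theorem [Tro11] gives

$$\mathbb E\operatorname{tr}\exp\sum_t\big((1-e^{-1})\mathbb E_tY_t-Y_t\big)\le N+d.$$

By Jensen's inequality, $\mathbb E\|\sum_t\mathbb E_tY_t\|\le\mathrm C\ln d$. This proves (4.8).

**Conclusion.** Apply Lemma 9, after rescaling by constants, to the first half of (4.7) and to the transpose of the second half. With (4.8), we obtain

$$\mathbb E\|S\|\le\mathrm C\sqrt{mQ+m^2(1+Q/k)\ln d}\le\mathrm CN\sqrt{\mathrm K_0^{-2}+\mathrm c_0^{-1}\mathrm K_0^{-3}}.$$

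For small $\mathrm c_0$ and large $\mathrm K_0$, the bound (4.6) is at most $\delta/4$. The total probability of a halt is at most $3\delta/4$.

**Running time.** By (4.3) and (4.4), an admissible round visits $\mathrm O(\ln d)$ scales. Stop each fixed point iteration after $i$ steps. This changes $\rho$ and each entry of $u/\theta$ by at most $\mathrm C2^{-i}\sqrt m$. The law of each noisy observation changes by at most a constant multiple of that amount in total variation.

There are at most $\mathrm CdQ\le\mathrm Cd^3$ observations. With $i=\mathrm C\ln d$, the truncated and exact versions can therefore be coupled to agree, until a halt, with probability at least $1-\delta/4$. The decoder may abort any round that exceeds these step counts. ∎

## 5. LOWER BOUNDS

### 5.1. Proof of Theorem 2

The adversary runs stochastic gradient descent toward $m$ nearly sparse vectors in the kernel. Accurate answers supply the gradients. The correlation identity below is of the type used in score attacks on private estimators [CWZ21]. Signals made of a spike and Gaussian noise also appear in [ACS25].

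Let $\Phi$ now denote the whole measurement matrix. Put $r=1/(12A)$ and $n=\lceil20N/r^2\rceil$, and use only the first $n$ coordinates. Choose $m$ of them uniformly, and let $E$ be the $n\times m$ matrix of the corresponding coordinate vectors.

The adversary keeps an $n\times m$ matrix $X$, initially zero. In each round it draws independent vectors $\alpha\sim\mathrm{NORMAL}(0,I_m/m)$ and $g\sim\mathrm{NORMAL}(0,r^2I_n/n)$. It submits

$$s=(E+X)\alpha+g.$$

Let $\hat\alpha$ be the projection of $E^{\mathsf T}\hat s$ onto the ball of radius $2$, and put $e=\hat\alpha-\alpha$. With $\mu=m/(36n)$, the adversary replaces $X$ by the projection of $X-\mu ge^{\mathsf T}$ onto the Frobenius ball of radius $r\sqrt m$.

Let $\Pi$ project onto the row space of the first $n$ columns of $\Phi$, and put $X^*=-\Pi E$. Then $\Phi(E+X^*)=0$ and $\mathbb E\|X^*\|_{\mathrm F}^2\le mN/n$. With probability at least $0.95$, the matrix $X^*$ lies in the Frobenius ball. Condition on $\Phi$ and $E$ for which this happens.

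Consider one round, conditional on its entire past. Put $D=X-X^*$, and let $q$ be the probability of the error described in the theorem. The data equal $\Phi(D\alpha+g)$. The Gaussian vector

$$\zeta=(n/r^2)D^{\mathsf T}g-m\alpha$$

is uncorrelated with $D\alpha+g$, so it is independent of $\hat\alpha$. Hence $\mathbb E\langle e,\zeta\rangle=-\mathbb E\langle\alpha,\zeta\rangle=m$. By the Cauchy–Schwarz inequality,

$$(n/r^2)\,\mathbb E\langle e,D^{\mathsf T}g\rangle\ge m\big(1-(\mathbb E\|e\|^2)^{1/2}\big). \tag{5.1}$$

We have $\sigma(s)\le\|X\alpha+g\|$ and $\mathbb E\|X\alpha+g\|^2\le2r^2$. In a successful round,

$$\|E^{\mathsf T}\hat s-\alpha\|\le2A\|X\alpha+g\|+\|s\|/100.$$

Projection onto the ball of radius $2$ is nonexpansive, and it moves $\alpha$ by at most $\|\alpha\|^2/8$. Since $\mathbb E\|\alpha\|^4\le3$,

$$(\mathbb E\|e\|^2)^{1/2}\le2\sqrt2Ar+\frac{1+\sqrt2r}{100}+\frac{\sqrt3}8+4\sqrt q\le\frac12+4\sqrt q\le\frac34+16q.$$

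Moreover, $\mathbb E\|ge^{\mathsf T}\|_{\mathrm F}^2\le r^2\,\mathbb E(2+\|\alpha\|)^2\le9r^2$. Together with (5.1), these bounds show that the next value of $D$ satisfies

$$\mathbb E\|D_{\mathrm{new}}\|_{\mathrm F}^2\le\|D\|_{\mathrm F}^2-\frac{r^2m^2}{144n^2}(1-128q).$$

Let $T$ be the first round with an error, and sum this inequality through round $\min\{T,Q\}$. The expected sum of the numbers $q$ is at most $1$, and initially $\|D\|_{\mathrm F}^2\le r^2m$. Therefore

$$\mathbb E\min\{T,Q\}\le128+144n^2/m.$$

For $Q=\lfloor\mathrm KA^4N^2/m\rfloor$, Markov's inequality gives $\mathbb P\{T>Q\}\le0.05$. ∎

### 5.2. Proof of Corollary 3

The upper bound follows from Theorem 1. For the lower bound, $N^\star\ge m$, because a Gaussian signal on $m$ fixed coordinates must be recovered exactly. Theorem 2 then gives $N^\star\ge\mathrm c\min\{d,\sqrt{mQ}\}$.

The bound $N^\star\ge\mathrm cm\ln(ed/m)$ is known for one round, and we recall the argument of [PW11]. We may assume that $d/m$ is large. There are at least $(d/4m)^{m/2}$ unit vectors in $\Sigma_m$ at mutual distance greater than $1$ [FR13, Lemma 10.12]. Apply a public random signed permutation to this family, choose a member uniformly, and add noise with law $\mathrm{NORMAL}(0,I/(400A^2d))$.

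A scheme satisfying (1.1) identifies the chosen member with probability at least $0.8$. After orthonormalizing the rows, the Gaussian channel bound limits the information in the data to $(N/2)\ln(1+400A^2)$. Fano's inequality gives the claim. ∎

### 5.3. Orthogonal Matching Pursuit

**Proposition 12.** *Let $\Phi$ be Gaussian, with $N\ge\mathrm Km\ln d$ and $d\ge\mathrm KA^2N$, where $A\ge1$ and $\mathrm K$ is a large absolute constant. With probability at least $0.9$, an adversary makes OMP with $m$ iterations violate (1.1) within $\mathrm KA^2N/m$ rounds.*

*Proof.* With probability at least $0.99$, the restricted isometry constant of order $m+2$ is at most $0.1$. Choose $q=\lceil\mathrm CA^2N/m\rceil$ disjoint $m$-sets $T_i\subset\{2,\dots,d\}$. In round $i$, submit the signal with entry $1$ in coordinate $1$ and entries $2,4,\dots,2^m$ on $T_i$.

Schur complements preserve eigenvalue bounds. So the residual correlation of each unselected column differs from its signal entry by at most $0.1\sqrt{4/3}$ times the largest remaining entry. OMP therefore selects exactly $T_i$. Its output reveals $u_i=\Phi_{T_i}^\dagger\varphi_1$, where $\varphi_1$ is the first column.

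Put $u=(N/qm)\sum_iu_i$. Given $\varphi_1$, the vectors $\Phi u_i$ are its projections onto independent uniform $m$-dimensional subspaces. Hence $\mathbb E\|\Phi u-\varphi_1\|^2\le N/qm$. The expectation of $\|u\|^2$ over the isometry event is at most $N/(0.9\,qm)$.

For large $\mathrm C$, with probability at least $0.9$, the isometry event holds and $s=e_1-u$ satisfies $\|\Phi s\|\le1/5$ and $\sigma(s)\le1/(4A)$. OMP then returns a vector of norm at most $1/4$, although $\|s\|\ge1$. ∎

## 6. DISCUSSION

### 6.1. Other Signal Models

Corollary 7 applies to low-rank matrices, to sparse expansions in arbitrary dictionaries, and to any other closed model. Its dependence on $Q$ is optimal among guarantees of the form "$w^2$ plus a function of $Q$." To see this, take $\mathcal K=\Sigma_m$, with $m$ a small multiple of $N$ and $d$ a large multiple of $N$. Then $w^2$ is a small multiple of $N$, while Theorem 2 permits only $\mathrm O(N)$ rounds. We do not know whether $\mathrm O(w^2+w\sqrt Q)$ measurements suffice for every model.

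### 6.2. Limitations

When $m>d^{0.99}$ and $Q<m\ln^2d$, the two sides of Corollary 3 can differ by a factor of order $\ln d$. We have not optimized the dependence on $\varepsilon$, $\delta$ or $A$. The upper bounds assume noiseless data and use Gaussian structure, so they do not cover Bernoulli or frequency measurements.

### 6.3. Conclusions

Fix $A>1$, and suppose that $N$ lies between a large multiple of $m\ln d$ and a small multiple of $d$. Under feedback, OMP with a Gaussian matrix can be defeated after $\mathrm O(N/m)$ signals. A matrix from the same ensemble serves on the order of $N^2/m$ signals when the decoder randomizes its output and remembers a sample of its errors. No choice of matrix or decoder improves that order.
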